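\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\elbo}{\underline{\mathcal{L}}}
\newcommand{\Dv}[2]{\mathbb{D}(#1\,\|\,#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Simpler Convergence Proof for Proximal-Gradient\\
Variational Inference using a Single Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khan, Babanezhad, Lin, Schmidt and Sugiyama proved a convergence rate for
stochastic proximal-gradient steps on non-convex objectives, with a divergence
that need not be of Bregman type. Their proof combines a projection lemma,
derived with subgradients, and the descent lemma for smooth functions. We give
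a proof that invokes neither. We traverse each step forwards in the smooth term
and backwards in the convex term. This produces one convex function on $[0,1]$,
and comparing that function with its chord bounds the progress of the step. We
recover the full theorem and its deterministic counterparts, with the same
constants and step-size ranges, using only one-variable calculus. The same proof
applies when the convex term is replaced by a weakly convex one.
\end{abstract}

\section{INTRODUCTION}

Variational inference turns posterior approximation into an optimization problem
over the parameters of a distribution. On large datasets this problem is solved
with noisy gradients, and it often helps to measure the length of a step by a
divergence between distributions. The proximal-gradient stochastic variational
inference (PG-SVI) method of \citet{khan} does both. Their main theoretical
result, Theorem~1 in their appendix, bounds the expected squared norm of the
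scaled step at a random iteration.

That theorem asks very little of the divergence: it needs just one inequality
for its gradient at the iterates. In particular, the divergence may be
non-convex, and the three-point identity of mirror descent is unavailable. The
existing proof therefore estimates the two terms of the objective separately,
each with its own lemma, and then combines the estimates.

In this work we \emph{estimate both terms at once}. A step from $x$ to $y$ gives
information about the smooth term at $x$, where its gradient was sampled, and
about the convex term at $y$, where the subproblem is minimized. If we traverse
the step in opposite directions in the two terms, both pieces of information
concern the same endpoint of one convex function of a scalar. The definition of
convexity then bounds the progress of the step, and the theorem follows by
completing a square and summing. Appendices~\ref{app:det} and~\ref{app:sto}
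contain the whole proof, which relies on no cited result.

\section{VARIATIONAL INFERENCE AND EXISTING ANALYSES}

Let $p(\mathbf{y},\mathbf{z})$ be a model with data $\mathbf{y}$ and latent
variables $\mathbf{z}$, and let $q(\mathbf{z}|\lambda)$ be an approximate
posterior with parameters $\lambda\in\cS\subseteq\mathbb{R}^n$. The goal is to
maximize the lower bound
$\elbo(\lambda):=\E_q[\log p(\mathbf{y},\mathbf{z})-\log q(\mathbf{z}|\lambda)]$.
PG-SVI writes $-\elbo=f+h$, forms an estimate $g_k$ of $\nabla f(\lambda_k)$,
and takes
\begin{equation}\label{eq:step}
\lambda_{k+1}\in\argmin_{\lambda\in\cS}
\Big\{g_k^T\lambda+h(\lambda)+\frac{1}{\beta_k}\Dv{\lambda}{\lambda_k}\Big\},
\end{equation}
where $\beta_k>0$ is a step-size and $\mathbb{D}$ is a divergence. Iterations of
this form have been analyzed in several ways.

\medskip\noindent{\bf Subgradient-Based Proofs:}
The closest work is that of \citet{khan} and of \citet{glz}, whose argument for
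Bregman divergences they adapt. Both start from an optimality condition
for~\eqref{eq:step} that involves a subgradient of $h$. The existence of a
suitable subgradient is usually obtained from the subdifferential sum rule. The
condition yields a projection lemma (Lemma~1 in both papers), which bounds the
change in $h$. The descent lemma, a quadratic upper bound, then controls the
change in $f$. Recent work still takes this route
\citep[Lemma~4.1]{zhu}.

\medskip\noindent{\bf Convexity-Based Arguments:}
We borrow two known ideas. The first is to test a minimizer against nearby convex
combinations, which is the classical way to derive a variational inequality
without subgradients (\citealp[Chapter~II]{ekeland};
\citealp[Section~3.1]{nesterov}). The second is to read smoothness of $f$ as
convexity of $\frac L2\norm{\cdot}^2-f$, a view developed by \citet{bbt} and
\citet{lfn}. Applied separately, these ideas re-prove the two lemmas above and
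leave the structure of the proof as it was. What we add is the reversal of
direction that merges them into one inequality. We have not seen this device in
earlier analyses.

\medskip\noindent{\bf Endpoint Comparisons:}
A quick alternative to the projection lemma is to compare the objective
of~\eqref{eq:step} at $\lambda_{k+1}$ and at $\lambda_k$ only
\citep{xu,yagishita}. This permits non-convex $h$, but in the Euclidean case it
captures only half of the decrease due to the divergence.
Section~\ref{sec:example} shows that it cannot give the theorem considered here.

\medskip\noindent{\bf Envelope-Based Methods:}
\citet{fatkhullin} obtain convergence of stochastic mirror descent without large
mini-batches, using a Lyapunov function that contains a Moreau envelope. Their
result concerns a different measure of stationarity and requires a Bregman
divergence, so it does not contain the theorem of \citet{khan}.

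\section{ASSUMPTIONS FOR PG-SVI}\label{sec:assumptions}

We keep the labels of \citet{khan} and make their implicit conventions explicit.
The norm is Euclidean. The set $\cS$ is convex, which their optimality condition
also requires and without which the theorem is false
(Section~\ref{sec:example}). The point $\lambda_0\in\cS$, the step-sizes and the
batch-sizes are fixed in advance. The iteration is well defined, meaning that a
minimizer in~\eqref{eq:step} exists and is chosen measurably. It need not be
unique.

\subsection{SPLITTING}
Beyond the split $-\elbo=f+h$, the form of the lower bound plays no role.
\begin{description}
\item[(A1)] $f$ is differentiable, and for some $L>0$ we have
$\norm{\nabla f(\lambda)-\nabla f(\lambda')}\le L\norm{\lambda-\lambda'}$ on $\cS$.
\item[(A2)] $h:\cS\to\mathbb{R}$ is convex.
\end{description}
A convex $h$ that takes the value $+\infty$ is covered by intersecting $\cS$
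with its domain.

\subsection{STOCHASTIC GRADIENTS}
The vector $g_k$ is the average of $M_k$ estimates that are independent given
the past. Conditionally on the past, each such estimate $\widehat g$ satisfies:
\begin{description}
\item[(A3)] $\E[\widehat g]=\nabla f(\lambda_k)$.
\item[(A4)] $\E\norm{\widehat g-\nabla f(\lambda_k)}^2\le\sigma^2$.
\end{description}

\subsection{DIVERGENCE FUNCTIONS}
We do not need A5, which is positivity of $\mathbb{D}$. With $\nabla_1$ denoting
the gradient in the first argument, we assume only the following.
\begin{description}
\item[(A6)] There is an $\alpha>0$ such that, for every $k$, the function
$\Dv{\cdot}{\lambda_k}$ is differentiable at $\lambda_{k+1}$ and
\[
(\lambda_{k+1}-\lambda_k)^T\nabla_1\Dv{\lambda_{k+1}}{\lambda_k}
\ge\alpha\norm{\lambda_{k+1}-\lambda_k}^2 .
\]
\end{description}
\citet[Section~4]{khan} verify this for Bregman divergences of strongly convex
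functions. They also verify it for the Kullback--Leibler (KL) and symmetric KL
divergences of an exponential family whose Fisher matrix is uniformly positive
definite on the relevant set.

\section{CONVERGENCE RATES}

All four statements in this section are due to \citet{khan}, and we keep their
numbering. Define
\[
G_k:=\frac{\lambda_k-\lambda_{k+1}}{\beta_k},\qquad
C_0:=\sup_{\lambda\in\cS}\elbo(\lambda)-\elbo(\lambda_0).
\]
We take $C_0$ to be finite, since otherwise there is nothing to prove. Sums and
minima over $k$ range over the first $t$ iterations, $k=0,\dots,t-1$.

\subsection{DETERMINISTIC METHODS}
We begin with exact gradients, first for a constant step-size and then for a
varying one.

\begin{prop}\label{prop:const}
Assume A1, A2 and A6. If $g_k=\nabla f(\lambda_k)$ and $\beta_k=\alpha/L$ for
all $k$, then
\[
\min_k\norm{G_k}^2\le\frac{2LC_0}{\alpha^2t}.
\]
\end{prop}

\begin{prop}\label{prop:vary}
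Assume A1, A2 and A6. If $g_k=\nabla f(\lambda_k)$ and $0<\beta_k\le2\alpha/L$
for all $k$, and $\beta_k<2\alpha/L$ for some $k$, then
\[
\min_k\norm{G_k}^2\le\frac{C_0}{\sum_k(\alpha\beta_k-L\beta_k^2/2)}.
\]
\end{prop}

Both are proved in Appendix~\ref{app:det}.

\subsection{STOCHASTIC METHODS}
Fix any $c>1/(2\alpha)$ and put $\alpha_*:=\alpha-1/(2c)$. Below, $R$ is a
random index independent of the gradient noise, and expectations are taken over
both.

\begin{prop}\label{prop:sto}
Assume A1--A4 and A6. If $\beta_k=\alpha_*/L$ and $M_k=M$ for all $k$, and $R$
is uniform on $\{0,\dots,t-1\}$, then
\[
\E\norm{G_R}^2\le\frac{2LC_0}{\alpha_*^2t}+\frac{c\sigma^2}{M\alpha_*}.
\]
\end{prop}

This is a special case of the main theorem.

\begin{thm}\label{thm:main}
Assume A1--A4 and A6. Suppose that $0<\beta_k\le2\alpha_*/L$ for all $k$, and
$\beta_k<2\alpha_*/L$ for some $k$. Put $w_k:=\alpha_*\beta_k-L\beta_k^2/2$ and
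let $\Pr(R=k)=w_k/\sum_jw_j$. Then
\begin{equation}\label{eq:main}
\E\norm{G_R}^2\le
\frac{C_0+\frac{c\sigma^2}{2}\sum_k\beta_k/M_k}{\sum_k w_k}.
\end{equation}
\end{thm}

Both are proved in Appendix~\ref{app:sto}.

\section{THE ROLE OF CONVEXITY}

For a step from $x$ to $y=x+d$, the function behind all of the proofs is
\begin{equation}\label{eq:phi}
\phi(s):=h(y-sd)-f(x+sd)+\tfrac L2s^2\norm{d}^2,\qquad 0\le s\le1 .
\end{equation}
This section makes two remarks about it. Neither is needed for the proofs.

\subsection{WEAKLY CONVEX TERMS}
Apart from differentiability of $f$, we use A1 and A2 only to see that $\phi$ is
convex. Suppose instead that $f$ is differentiable and that
$\frac a2\norm{\cdot}^2-f$ and $h+\frac b2\norm{\cdot}^2$ are convex on $\cS$,
for real numbers $a,b$ with $L:=a+b>0$. Evaluate the first function at $x+sd$
and the second at $y-sd$. Their sum differs from $\phi$ by an affine function of
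$s$, so $\phi$ is convex and all four results hold as stated. The same addition
of curvature constants is familiar from difference-of-convex programming
\citep{dca}.

For example, when $\nabla\elbo$ is $L$-Lipschitz we may take $f=0$, $h=-\elbo$,
$a=0$ and $b=L$. Under A6, Propositions~\ref{prop:const} and~\ref{prop:vary}
then apply to the exact, full-data form of the KL proximal-point update of
\citet{theis}. \citet{khan} cover that update only for concave lower bounds.

\subsection{A NON-CONVEX PARAMETER SET}\label{sec:example}
Our proof tests $y$ against interior points of the step, and the following
example shows that the endpoints alone do not suffice. Let $\cS=\{0,1\}$,
$f(\lambda)=-2\lambda/3$, $h=0$ and
$\Dv{\lambda}{\lambda'}=(\lambda-\lambda')^2/2$. Use exact gradients, and take
$\alpha=1$, $L=1/6$, $c=6$, $\sigma=0$, $t=1$, $\beta_0=1$ and $\lambda_0=0$.
Then $\lambda_1=1$, so $\norm{G_0}^2=1$. However, $C_0=2/3$ and $w_0=5/6$, so
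the right side of~\eqref{eq:main} is $4/5$.

Every hypothesis other than convexity of $\cS$ holds here, so that hypothesis
cannot be dropped. The descent lemma and the comparison of $\lambda_1$ with
$\lambda_0$ also hold, so they cannot by themselves imply
Theorem~\ref{thm:main}.

\section{DISCUSSION}

We have derived the guarantees of \citet{khan} from the convexity of one function
of one variable. The rates are theirs, and their proof was already fairly short.
The simplification lies in the analysis of a single step, where a subgradient
optimality condition, a projection lemma and the descent lemma are replaced by
the chord inequality~\eqref{eq:chord}. We never differentiate $h$ in any sense,
so we need no constraint qualification, no semicontinuity of $h$ and no
closedness of $\cS$.

The rest of the argument is not new. The treatment of the noise through the
parameter $c$ follows \citet{khan}, and the random index goes back to
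\citet{gl}. We also inherit the limitations of the theorem: the bound does not
vanish for a fixed batch-size when $\sigma>0$, and the assumptions must still be
checked for each model.

\begin{thebibliography}{99}

\bibitem[Bauschke et~al.(2017)]{bbt}
H.~H. Bauschke, J.~Bolte and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods
revisited and applications.
\emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

\bibitem[Ekeland and Temam(1976)]{ekeland}
I.~Ekeland and R.~Temam.
\emph{Convex Analysis and Variational Problems}. North-Holland, 1976.

\bibitem[Fatkhullin and He(2024)]{fatkhullin}
I.~Fatkhullin and N.~He.
Taming nonconvex stochastic mirror descent with general Bregman divergence.
In \emph{AISTATS}, 2024. arXiv:2402.17722.

\bibitem[Ghadimi and Lan(2013)]{gl}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
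\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Ghadimi et~al.(2016)]{glz}
S.~Ghadimi, G.~Lan and H.~Zhang.
Mini-batch stochastic approximation methods for nonconvex stochastic composite
optimization.
\emph{Mathematical Programming}, 155:267--305, 2016. arXiv:1308.6594.

\bibitem[Khan et~al.(2016)]{khan}
M.~E. Khan, R.~Babanezhad, W.~Lin, M.~Schmidt and M.~Sugiyama.
Faster stochastic variational inference using proximal-gradient methods with
general divergence functions.
In \emph{UAI}, 2016. arXiv:1511.00146.

\bibitem[Lu et~al.(2018)]{lfn}
H.~Lu, R.~M. Freund and Y.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1):333--354, 2018.

\bibitem[Nesterov(2018)]{nesterov}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem[Pham Dinh and Le Thi(1997)]{dca}
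T.~Pham Dinh and H.~A. Le Thi.
Convex analysis approach to d.c.\ programming: theory, algorithms and
applications.
\emph{Acta Mathematica Vietnamica}, 22(1):289--355, 1997.

\bibitem[Theis and Hoffman(2015)]{theis}
L.~Theis and M.~D. Hoffman.
A trust-region method for stochastic variational inference with applications to
streaming data. In \emph{ICML}, 2015.

\bibitem[Xu et~al.(2019)]{xu}
Y.~Xu, R.~Jin and T.~Yang.
Non-asymptotic analysis of stochastic methods for non-smooth non-convex
regularized problems. arXiv:1902.07672, 2019.

\bibitem[Yagishita and Ito(2025)]{yagishita}
S.~Yagishita and M.~Ito.
Proximal gradient-type method with generalized distance and convergence analysis
without global descent lemma. arXiv:2505.00381, 2025.

\bibitem[Zhu and Huang(2026)]{zhu}
X.~Zhu and Z.~Huang.
High-probability convergence of adaptive, proximal, and clipped Adam-type
methods for nonconvex stochastic optimization. arXiv:2611.17736, 2026.

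\end{thebibliography}

\appendix

\section{Proof of Propositions 1 and 2}\label{app:det}

We first bound the progress of one step for an arbitrary error
$\delta_k:=g_k-\nabla f(\lambda_k)$. Write $x=\lambda_k$, $y=\lambda_{k+1}$ and
$d=y-x$, and consider the function~\eqref{eq:phi},
\[
\phi(s)=h(y-sd)+\Big[\tfrac L2s^2\norm{d}^2-f(x+sd)\Big],\qquad 0\le s\le1 .
\]
The first term is convex by A2. So is the bracket, because its derivative
$Ls\norm{d}^2-d^T\nabla f(x+sd)$ is non-decreasing by A1. Hence, for $0<s\le1$,
\begin{equation}\label{eq:chord}
\phi(1)-\phi(0)\;\ge\;\frac{\phi(s)-\phi(0)}{s}\;\ge\;
g_k^Td+\frac{\Dv{y}{x}-\Dv{y-sd}{x}}{\beta_ks}-\frac{f(x+sd)-f(x)}{s}.
\end{equation}
The second inequality uses that $y$ is at least as good as $y-sd\in\cS$
in~\eqref{eq:step}, and drops the term $\frac L2s\norm{d}^2\ge0$.

The left side of~\eqref{eq:chord} equals
$\elbo(y)-\elbo(x)+\frac L2\norm{d}^2$. As $s\downarrow0$, the right side tends
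to $\delta_k^Td+d^T\nabla_1\Dv{y}{x}/\beta_k$, which is at least
$\delta_k^Td+\alpha\norm{d}^2/\beta_k$ by A6. Since $d=-\beta_kG_k$, we obtain
\begin{equation}\label{eq:progress}
\elbo(\lambda_{k+1})-\elbo(\lambda_k)\ge
\big(\alpha\beta_k-\tfrac L2\beta_k^2\big)\norm{G_k}^2-\beta_k\delta_k^TG_k .
\end{equation}

For Proposition~\ref{prop:vary}, set $\delta_k=0$ and sum over $k$. The left
sides add up to at most $C_0$. The coefficients of $\norm{G_k}^2$ are
non-negative and not all zero, and a minimum is at most a weighted average.
Proposition~\ref{prop:const} is the case $\beta_k=\alpha/L$, in which each
coefficient equals $\alpha^2/(2L)$. \qed

\section{Proof of Theorem 1 and Proposition 3}\label{app:sto}

Expanding $\norm{G_k-c\delta_k}^2\ge0$ gives
$\delta_k^TG_k\le\frac1{2c}\norm{G_k}^2+\frac c2\norm{\delta_k}^2$. We insert
this in~\eqref{eq:progress} and sum over $k$. For every realization of the
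noise,
\[
\sum_kw_k\norm{G_k}^2\le C_0+\frac c2\sum_k\beta_k\norm{\delta_k}^2 .
\]
All terms are non-negative, so we may take expectations. Given the past,
$\delta_k$ is the average of $M_k$ independent centered vectors, each with
second moment at most $\sigma^2$ (A3 and A4). Therefore
$\E\norm{\delta_k}^2\le\sigma^2/M_k$. By the definition of $R$, the expectation
of the left side is $(\sum_kw_k)\,\E\norm{G_R}^2$. Dividing by $\sum_kw_k>0$
proves Theorem~\ref{thm:main}.

Proposition~\ref{prop:sto} is the case $\beta_k=\alpha_*/L$ and $M_k=M$, in
which each $w_k$ equals $\alpha_*^2/(2L)$. \qed

\end{document}
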